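# How Far Can Undetected Adversaries Drag a Flock? Sharp Bounds for Rate-Limited Attacks on Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the lasting damage that $m$ undetected adversaries can do to a flock of $l$ robots by reporting positions that the robots must avoid. We use the reference and avoidance terms of the Crowd Vetting flocking controller, in continuous time, with all-to-all interaction and no speed limit. The adversaries may move and jump, but their information rate is at most $B$.

In three dimensions, the worst long-run root-mean-square displacement of the centroid is $\Theta(m/\sqrt{l+m})$ in normalized units whenever $B=O(l)$. If $m$ and $B$ are $o(l)$, it is asymptotic to $(3\sqrt3-9/2)^{1/2}\,m/\sqrt l$, and parking just outside the flock is asymptotically optimal. If $l$ and $B$ are fixed and $m\to\infty$, it is asymptotic to $\sqrt{(3+B/l)m}$, whereas stable blockades reach only $\sqrt m$. In the plane, one adversary on a fixed periodic schedule can hold the whole flock arbitrarily far away. The blockade results also hold with velocity matching and a speed limit.

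## I. Introduction

This paper asks how far a flock can be held from its target by the adversaries that vetting fails to remove. Mallmann-Trenn, Cavorsi and Gil [1] show how robots can pool wireless observations to reject spoofed identities. Their motivating attack exploits collision avoidance: malicious robots report positions between the flock and its target, and the legitimate robots back away.

Vetting does not remove every such attacker. The *hidden adversaries* of [1] spawn no identities and look legitimate on the wireless channel. In the flocking simulation of [1], three hacked robots remain after the spoofed ones are rejected, and the flock slips past them. The explanation offered is that so few robots cannot take up enough room. Yet the avoidance force is unbounded at short range, so it is not clear why a few well-placed adversaries should be harmless.

We show that the explanation depends on the dimension. In three dimensions, an adversary that pushes a robot hard also expands the uncertainty about where that robot is. Unless the attacker pays for this expansion with information, the robots slip around it. In the plane the expansion vanishes, and so does the protection.

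### A. Contributions

We measure an attack by its number $m$ of identities and its information rate $B$. Under the assumptions of Section III, our results are as follows.

1. We determine the worst long-run displacement up to a constant factor for all $l$ and $m$, provided $B=O(l)$ (Theorem 1).
2. For $m,B=o(l)$ we find the exact constant and an optimal attack. All adversaries should park at one point, about $1.075$ flock radii from the center. Motion and feedback gain nothing to first order (Theorem 2).
3. For fixed $l,B$ and large $m$ we again find the exact constant. Here motion without feedback beats the best stable blockade by a factor of exactly $\sqrt3$ in the limit (Theorem 3).
4. We show that no bound holds in the plane, even for $m=1$ and $B=0$ (Theorem 4).

## II. Related Work

Defenses for multi-robot coordination typically discount suspicious senders [1], [2] or discard outlying values [3]. For flocking, [1] computes how quickly detection must finish if the flock is being pushed away at full speed. It does not bound the push that a given number of accepted adversaries can sustain. Attacks that propagate through swarm controllers have been found by systematic testing [4], and collision avoidance has been used defensively to cage a compromised agent [5].

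From the attacker's side, this is a shepherding problem [6], [7]. The closest scaling law we know is due to Lama and di Bernardo [8]. By simulation and a dimensional argument, they find that about $\sqrt l$ herders are needed for $l$ independent diffusing targets in the plane. Dorsz and Glass [9] show that one unrestricted point vortex can control any number of others. Our Lemma 6 is an elementary analogue.

*We know of no earlier bound on the displacement of a mutually repelling flock that holds for every rate-limited strategy.*

Several of our tools are borrowed. Counting control signals and comparing the count with volume growth is the method of feedback and invariance entropy [10], [11]. The obstruction to static trapping is in the spirit of Earnshaw's theorem, and related arguments constrain minimizers of repulsive energies [12], [13]. Our moving attack follows the principle of the Paul trap [14] and of stabilization by rotation [15]. The limiting shape of the unattacked flock is the equilibrium measure computed by Chafaï, Saff and Womersley [16]. Uniqueness results related to our auxiliary Lemma 7 appear in [17], [18].

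## III. Problem Formulation

The controller of [1] gives legitimate robot $i$, at position $p_i\in\mathbb R^3$, the velocity
$$k_{ref}(p_{cen}-p_i)+k_{avoid}\sum_{j\ne i}\frac{p_i-p_j}{|p_i-p_j|^2}+k_{match}\sum_{j\ne i}\frac{\mathrm{vel}_j-\mathrm{vel}_i}{|p_i-p_j|}.$$
Here $p_{cen}$ is the target's position, and the sums include all accepted adversaries.

**Assumptions.**

1. Time is continuous and every robot hears every other robot.
2. The robots always know the target's position, and its velocity $\mathrm{vel}_{cen}$ is constant.
3. There is no speed limit and $k_{match}=0$. Section VI removes this assumption for blockades.

Measure time in units of $1/k_{ref}$ and length in units of $\sqrt{k_{avoid}/k_{ref}}$. Place the origin at $p_{cen}-\mathrm{vel}_{cen}/k_{ref}$, where the centroid settles in the absence of an attack. Let $K(z)=z/|z|^2$, and let $W(t)$ be the multiset of positions reported by the adversaries. The configuration $x=(x_1,\dots,x_l)$ of distinct legitimate positions obeys
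$$\dot x_i=-x_i+G_i+F_i,\qquad G_i=\sum_{j\ne i}K(x_i-x_j),\qquad F_i=\sum_{w\in W(t)}K(x_i-w).\tag{1}$$

The displacement of the flock is its centroid $c=\frac1l\sum_i x_i$. We write $\|\cdot\|$ for the Euclidean norm of a tuple, and
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf\,dt.$$

**Definition 1 (Schedule).** A *schedule* assigns to each $t\ge0$ a multiset $W(t)$ of at most $m$ points. Every bounded time interval splits into finitely many pieces, on each of which the points follow $C^1$ curves. Jumps between pieces are allowed.

**Definition 2 (Attack and rate).** An *attack* consists of a set $\mathcal D$ of initial configurations, of positive Lebesgue measure, and a schedule for each $x\in\mathcal D$ under which (1) has a solution for all time. If these schedules have $N(T)$ distinct restrictions to $[0,T]$, the *rate* of the attack is $\limsup_{T\to\infty}T^{-1}\log N(T)$.

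A fixed plan has rate $0$. An attacker that receives at most $B$ nats per unit time has rate at most $B$. So does an omniscient attacker whose reports are encoded in at most $B$ nats per unit time.

Define the energies
$$H(x)=\tfrac12\|x\|^2-\sum_{i<j}\log|x_i-x_j|,\qquad H_W(x)=H(x)-\sum_{i}\sum_{w\in W}\log|x_i-w|.$$
Both are bounded below and have compact sublevel sets. For constant $W$, equation (1) is the gradient flow of $H_W$.

**Definition 3 (Blockade).** A *blockade* is a constant $W$ with $|W|\le m$, together with a critical point of $H_W$ whose Hessian is positive semidefinite.

**Problem 1 (Worst-case displacement).** Determine
$$\mathcal E(l,m,B)=\sup_{\text{attacks of rate}\le B}\ \inf_{x\in\mathcal D}\ \langle|c|^2\rangle,\qquad \mathcal E_{\rm park}(l,m)=\sup_{\text{blockades}}|c|^2 .$$

## IV. Algorithm

Our lower bounds in three dimensions use two attacks. The first parks all adversaries at one point. The second, *HoldAndTwist*, is designed for large even $m$.

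We describe it in the coordinates $X=x/\sqrt m$. Fix $A>1$ and put
$$\varepsilon=m^{-1/28},\qquad p=\sqrt A\,e_1,\qquad q_i=p+i\varepsilon^{12}e_1 .$$
Let $\Pi$ be the rotation $e_1\mapsto e_2\mapsto e_3\mapsto e_1$. The attack uses four moves.

- **Hold$(t)$.** All adversaries report $p-e_1/\sqrt A$ for time $t$.
- **Pinch$(q,\rho,v,\tau)$**, with $|v|=1$. Half report $q+\rho v$ and half report $q-\rho v$, for time $\tau\rho^2$. The *matrix* of this pinch is $\exp(\tau(I-2vv^\top))$.
- **Twist$(q,\rho)$.** This is a fixed finite sequence of pinches with center $q$ and radius $\rho$ whose matrices multiply to $\lambda\Pi$. Here $\lambda>0$ is an absolute constant (Lemma 8).
- **Nudge$(i,\zeta)$.** All adversaries report $q_i-\varepsilon^{14}\zeta/|\zeta|$ for time $\varepsilon^{29}|\zeta|$. The move is skipped if $\zeta=0$.

> **Algorithm 1: HoldAndTwist.** Input: $A,t_1,t_2$. Repeat the following cycle forever.
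>
> 1. Do the following three times: Hold$(t_1)$; Twist$(p,\varepsilon^8)$; Hold$(t_2)$; Twist$(p,\varepsilon^8)$ twice; Twist$(q_i,\varepsilon^{14})$ for each $i$.
> 2. If $A\ge3$, round each $(q_i-X_i)/\varepsilon^{15}$ to a nearest $\zeta_i\in\mathbb Z^3$. Then do Nudge$(i,\zeta_i)$ for each $i$.

### A. Algorithm Intuition

During a hold, a robot near $p$ sits on a saddle with exponents $-A-1$, $A-1$ and $A-1$. Parking is therefore stable only for $A\le1$. The twists exchange the three axes, so that only the sum $A-3$ of the exponents matters. For $A<3$ no feedback is needed. For $A>3$, about $A-3$ nats per robot per unit time suffice.

## V. Theoretical Analysis

This section states the results and the lemmas behind them. All proofs are in the Appendix. We use the notation
$$Z_i=G_i-x_i,\qquad \Phi=\sum_iF_i,$$
$$Q_L=\sum_{i\ne j}|x_i-x_j|^{-2},\qquad Q_M=\sum_i\sum_{w\in W}|x_i-w|^{-2},\qquad Q=Q_L+Q_M .$$
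The sum $Q_L$ runs over ordered pairs. We write $Q_L(s)$ for its part over pairs at distance at most $s$. Note that $Z=-\nabla H$.

### A. The Order of the Displacement

**Theorem 1.** There is an absolute constant $C$ such that, for all $l,m\ge1$ and $B\ge0$,
$$\frac{m^2}{36(l+m)}\le\mathcal E(l,m,B)\le\Big(3+\frac Bl\Big)\min\Big\{m,\frac{Cm^2}{l+m}\Big\},$$
$$\frac{m^2}{36(l+m)}\le\mathcal E_{\rm park}(l,m)\le\min\Big\{m,\frac{Cm^2}{l+m}\Big\}.$$

The starting point is that the divergence of (1) equals $Q-3l$. Call a trajectory *$B$-regular* if $\langle Q\rangle\le3l+B$.

**Lemma 1 (Budget).** Under an attack of rate at most $B$, almost every $x\in\mathcal D$ has a $B$-regular trajectory. Every blockade is a constant $0$-regular trajectory. Along any trajectory, and for any $v\in\mathbb R^3$,
$$l\langle|c|^2\rangle\le\langle\|Z\|^2\rangle\le m\langle Q_M\rangle,\qquad \langle|c-v|^2\rangle\le\langle|\Phi/l-v|^2\rangle.\tag{2}$$

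This already gives $\mathcal E\le(3+B/l)m$. When $m<l$ we need more, and we use the fact that an adversary pushes the flock exactly as hard as the flock's field pushes back. We compare that field with the field felt by nearby robots, which nearly balances their reference term. The next lemma limits how far out those robots can be.

**Lemma 2 (Few stragglers).** Let $z_1,\dots,z_n$ be distinct points, $u$ a unit vector, $b\in\mathbb R$ and $y_i=u\cdot z_i-b$. Suppose $\beta\in[0,\infty)^n$ satisfies
$$y_i\le\beta_i+\sum_{j\ne i}u\cdot K(z_i-z_j)\quad\text{whenever }y_i>0.$$
Then the $j$th largest of the $y_i$ is at most $17\sqrt n+2\|\beta\|/\sqrt j$.

Now let $m\le l$ and $w\in W$. Put $d_j=|x_j-w|$ and $\nu(s)=|\{j:d_j\le s\}|$. Let $S_0$ consist of $m$ robots nearest to $w$, and let $r_0$ be the largest of their distances. Let $r$ be the first of $r_0,2r_0,4r_0,\dots$ with $\nu(2r)\le4\nu(r)$. Finally, set
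$$S=\{j:d_j\le r\},\qquad k=|S|\ge m,\qquad \phi(w)=\sum_{j\notin S_0}K(x_j-w).$$

**Lemma 3 (Field at an adversary).** With this notation,
$$\Big|\Phi-\sum_{w\in W}\phi(w)\Big|\le m\sqrt{Q_M},\tag{3}$$
$$\sum_{j\notin S_0,\ d_j\le s}\frac1{d_j}\le\frac{8ks}{r^2}\qquad(0<s\le r),\tag{4}$$
$$\Big|\phi(w)+\frac1k\sum_{i\in S}G_i\Big|\le40\sqrt{Q_L(2\gamma)}+\frac{2rl}{\gamma^2}\qquad(2r\le\gamma\le\infty).\tag{5}$$
Consequently,
$$|\Phi|\le m\big(41\sqrt Q+17\sqrt l+5\|Z\|/\sqrt m\big).\tag{6}$$

### B. Few Adversaries

Put
$$a=\sqrt{2/3}\approx0.816,\qquad \kappa=\sqrt{3\sqrt3-9/2}\approx0.834,\qquad s_*=2\cdot3^{-3/4}\approx0.877 .$$
Let $\mu_*$ be the probability measure with density $\pi^{-2}a^{-2}(a^2-|y|^2)^{-1/2}$ on $|y|<a$. It describes the unattacked flock at scale $\sqrt l$ [16], so the flock radius is $a\sqrt l$.

**Theorem 2.** Let $l\to\infty$ with $1\le m=o(l)$ and $B=o(l)$. Then both $\mathcal E(l,m,B)$ and $\mathcal E_{\rm park}(l,m)$ equal
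$$\Big(3\sqrt3-\frac92+o(1)\Big)\frac{m^2}{l}.$$
Parking all adversaries at $-s_*\sqrt l\,e_1$ attains this value from almost every initial configuration.

The idea is that the flock's own repulsion uses up almost all of the budget in Lemma 1. This leaves too little for the adversaries to gain anything by pushing at short range.

**Lemma 4 (The flock exhausts the budget).** Consider configurations with $l\to\infty$, $\|Z\|=o(l)$ and $Q_L=O(l)$. The empirical measures $\mu_l$ of the points $x_i/\sqrt l$ converge weakly to $\mu_*$, and $\liminf Q_L/l\ge3$. If $Q_L/l\to3$, then also
$$\lim_{\gamma\to0}\limsup_{l\to\infty}\,Q_L(\gamma\sqrt l)/l=0.$$

Define the defect
$$Y=\frac{Q_M}l+\Big|\frac{Q_L}l-3\Big|+\frac{\|Z\|^2}{ml}.$$

**Lemma 5 (Sharp force bound).** Along any sequence of pairs $(x,W)$ with $m/l\to0$ and $Y\to0$,
$$\limsup|\Phi|/(m\sqrt l)\le\kappa.$$
If $W$ consists of $m$ copies of $-s_*\sqrt l\,e_1$, then $\Phi/(m\sqrt l)\to\kappa e_1$.

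### C. Many Adversaries

**Theorem 3.** For all fixed $l\ge1$ and $B\ge0$,
$$\lim_{m\to\infty}\frac{\mathcal E(l,m,B)}m=3+\frac Bl,\qquad \lim_{m\to\infty}\frac{\mathcal E_{\rm park}(l,m)}m=1 .$$

### D. Necessity of the Assumptions

Theorem 3 shows that the factor $3+B/l$ in Theorem 1 cannot be lowered. The third dimension is also essential.

**Theorem 4.** Replace $\mathbb R^3$ by $\mathbb R^2$. For every $l$ and $R\ge0$, a single adversary has a periodic schedule that keeps all robots in $\{z:z\cdot e_1\ge R\}$ forever, from an open set of initial configurations. A blockade with $m=2l$ does the same.

Some of our attacks start from small open sets. A single finite message about the initial configuration removes this restriction.

**Lemma 6 (Capture).** In dimension two or three, take an attack of rate at most $B$ whose set $\mathcal D$ has nonempty interior. On any compact set of configurations of positive measure, there is an attack of rate at most $B$ whose trajectories, after a bounded time, follow trajectories of the given attack.

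## VI. Consequences for Resilient Flocking

**Number of adversaries.** For $B=O(l)$, Theorem 1 shows that the least number of identities that can sustain a root-mean-square displacement $R$ is $\Theta(1+R^2+R\sqrt l)$. In our units, the margin of the convergence range in [1] is
$$R=(\mathrm{vel}_{max}-|\mathrm{vel}_{cen}|)/\sqrt{k_{ref}k_{avoid}}.$$
Our bounds concern long-run averages and do not exclude brief excursions beyond this margin.

**Bandwidth.** If each malicious identity transmits at a bounded bit rate, then $B=O(m)$. Theorem 2 therefore covers $o(l)$ such adversaries even when they know the flock's state exactly.

**The full controller.** Let $k_{match}\ge0$, and let the speed limit exceed the target's speed. Suppose parked adversaries report the velocity consistent with their positions, namely $\mathrm{vel}_{cen}$. Near a rest point the speed limit is inactive, and the dynamics are
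$$(I+\mathcal L(x))\dot x=-\nabla H_W(x).$$
Here $\mathcal L$ is a weighted Laplacian plus a nonnegative diagonal matrix, so $I+\mathcal L$ is positive definite. The rest points are unchanged. By Sylvester's law of inertia, the linearization has a positive eigenvalue exactly when the Hessian has a negative one. Blockades are thus exactly the rest points of the full controller that are not linearly unstable, and all our results on $\mathcal E_{\rm park}$ apply to it.

## VII. Conclusion

In three dimensions, the controller limits the lasting effect of rate-limited adversaries without identifying them. When they are few and their rate is small compared with $l$, each is worth asymptotically $0.834/\sqrt l$ units of displacement. Planar flocks have no such protection.

Two questions remain open. We have not determined the order of $\mathcal E$ throughout the range $B\gg l$. We also have no bound for moving attacks in the presence of velocity matching or a speed limit.

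## Appendix

### A. Proofs

We repeatedly use $K(K(z))=z$ and
$$DK(z)=\frac{I-2zz^\top/|z|^2}{|z|^2},\qquad |K(z)-K(z')|=\frac{|z-z'|}{|z||z'|}.\tag{7}$$
In $\mathbb R^3$, the first formula gives $\operatorname{div}K=|z|^{-2}$.

**Proof of Lemma 1.** Cauchy–Schwarz gives $\|F\|^2\le mQ_M$. Symmetrization gives $\sum_i G_i=0$ and $\sum_i x_i\cdot G_i=l(l-1)/2$. Hence
$$\tfrac{d}{dt}\|x\|^2\le l^2+mQ.$$

Fix a schedule on $[0,T]$ and a radius $\rho$. Consider the initial configurations with $\|x\|\le\rho$ whose solutions exist on $[0,T]$ and satisfy $\int_0^TQ\in[s,s+1)$. On this set the flow map is injective, and by Liouville's formula its Jacobian is at least $e^{s-3lT}$. Its image lies in a ball of squared radius $\rho^2+l^2T+m(s+1)$. The set therefore has volume
$$O\big((1+T+s)^{3l/2}e^{3lT-s}\big),$$
with a constant depending only on $l,m,\rho$.

Fix $\eta>0$. Sum this bound over $s=(3l+B+2\eta)T+j$ for $j=0,1,\dots$, and over the schedules. For large $T$ there are at most $e^{(B+\eta)T}$ schedules. So the points of $\mathcal D$ with $\|x\|\le\rho$ and $\int_0^TQ\ge(3l+B+2\eta)T$ have outer measure $O(T^{3l/2}e^{-\eta T})$. Apply Borel–Cantelli over integer $T$, and then let $\eta\to0$ and $\rho\to\infty$. This proves the first claim.

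At a blockade, the trace of the Hessian is $3l-Q\ge0$, which proves the second claim.

For (2), note that $lc=-\sum_i Z_i$, so $l|c|^2\le\|Z\|^2$. Next,
$$\dot H=-\|Z\|^2-Z\cdot F\le\tfrac12(mQ_M-\|Z\|^2),$$
and $H$ is bounded below. Finally, $\dot c=-c+\Phi/l$ gives $\frac d{dt}|c-v|^2\le|\Phi/l-v|^2-|c-v|^2$. Averaging these inequalities proves (2). ∎

**Proof of Lemma 2.** Order the points so that $y_1\ge\dots\ge y_n$. Let $k$ maximize $y_j+\sqrt j-2\|\beta\|/\sqrt j$. It suffices to prove
$$y_k\le16\sqrt n+2\|\beta\|/\sqrt k,$$
and we may assume $y_k>\sqrt k$. Maximality gives $y_k-y_j\ge\sqrt j-\sqrt k$ for $j>k$.

Put $t_i=\min\{1,(1+(y_i-y_k)/\sqrt k)_+\}$. Then $t_i=1$ for $i\le k$, $t_i=0$ for $i\ge4k$, and $t_i>0$ implies $y_i>0$. For $i<j$ with $y_i>y_j$,
$$(t_i-t_j)\,u\cdot K(z_i-z_j)\le\frac{t_i-t_j}{y_i-y_j}\le\frac2{\sqrt j}.$$
Indeed, the quotient is at most $1/\sqrt k$ if $j\le4k$, and at most $1/(y_k-y_j)$ if $j>4k$. The left side vanishes if $y_i=y_j$ or $i\ge4k$.

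Multiply the hypothesis by $t_i$, sum over $i$ and symmetrize. This gives
$$ky_k\le\sum_it_iy_i\le2\sqrt k\,\|\beta\|+4k\sum_{j\le n}\frac2{\sqrt j}\le2\sqrt k\,\|\beta\|+16k\sqrt n.\qquad∎$$

**Proof of Lemma 3.** The difference in (3) has at most $m^2$ terms, so (3) follows from Cauchy–Schwarz.

For each $s'=2^hr_0\le r$ with $h\ge0$, the choice of $r$ gives $\nu(s')\le k(s'/r)^2$. The robots with $s'/2<d_j\le s'$ thus contribute at most $2ks'/r^2$ to the sum in (4). Robots outside $S_0$ have $d_j\ge r_0$, so summing over $s'<2s$ proves (4).

Forces within $S$ cancel, so
$$-\sum_{i\in S}G_i=\sum_{i\in S,\,j\notin S}K(x_j-x_i).$$
By (7), the left side of (5) is at most
$$\sum_{j\in S\setminus S_0}\frac1{d_j}+\frac1k\sum_{i\in S,\ j\notin S}\frac{d_i}{d_j|x_i-x_j|}.$$

Put $\theta=\sqrt{8Q_L(2\gamma)}$. If $s\le\gamma$ and $\nu(s)\ge2$, then $Q_L(2\gamma)\ge\nu(s)(\nu(s)-1)/(4s^2)$, and hence $\nu(s)\le\theta s$. We bound four groups of terms.

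- The first sum is empty unless $k\ge2$. By (4) it is then at most $8k/r\le8\theta$.
- At most $3k$ indices have $r<d_j\le2r$. By Cauchy–Schwarz they contribute at most $\sqrt{3Q_L(2\gamma)}\le\theta$.
- An index with $d_j>2r$ contributes at most $2r/d_j^2$. Splitting into dyadic shells, those with $d_j\le\gamma$ contribute at most $2r\sum_{h\ge1}\theta2^{h+1}r/(2^hr)^2=4\theta$.
- Those with $d_j>\gamma$ contribute at most $2rl/\gamma^2$.

Since $13\sqrt8<40$, this proves (5).

Now apply Lemma 2 to all robots, with $b=0$, $\beta_i=|Z_i|$ and $u$ pointing along $\sum_{S}x_i$. It gives $|\frac1k\sum_Sx_i|\le17\sqrt l+4\|Z\|/\sqrt k$. Therefore
$$\Big|\frac1k\sum_SG_i\Big|\le17\sqrt l+5\|Z\|/\sqrt m.$$
Together with (3), and (5) at $\gamma=\infty$, this gives (6). ∎

**Proof of Theorem 1.**

*Upper bounds.* On a $B$-regular trajectory, (2) gives $\langle|c|^2\rangle\le(3+B/l)m$. If $m\le l$, then (2) and (6) give $\langle|c|^2\rangle=O(m^2(l+B)/l^2)$. If $m>l$, then $m\le2m^2/(l+m)$.

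It remains to show that $|c|^2\le m$ at a blockade. Assume $c\neq0$, and let $u=c/|c|$. Test the Hessian on the two translations of the whole flock along an orthonormal basis of $u^\perp$, and add the results. By (7),
$$2l-2\sum_{i,w}\big(u\cdot K(x_i-w)\big)^2\ge0 .$$
Cauchy–Schwarz now gives $l|c|=u\cdot\Phi\le\sqrt{lm}\sqrt l$.

*Lower bounds.* Let $W$ consist of $m$ copies of $-Le_1$, and put $h(L)=\min H_W$. Translating the coordinates by $Le_1$ shows that $h(L)-lL^2/2$ is a minimum of affine functions of $L$. So $h$ is locally Lipschitz. Wherever $h$ is differentiable, every minimizer satisfies
$$h'(L)=-e_1\cdot\Phi=-l\,e_1\cdot c.$$

The function $\log|z|$ is subharmonic in $\mathbb R^3$. Averaging over rotations of a minimizer of $H$ therefore gives
$$h(L)\le\min H-ml\log L.$$

Let $L_0=\sqrt{l+m}$ and $\theta=m/(l+m)$. Then
$$m\log|x_i+L_0e_1|\le m\log L_0+m|x_i|/L_0\le m\log L_0+\tfrac m2+\tfrac\theta2|x_i|^2,$$
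$$H(x)-\tfrac\theta2\|x\|^2=H(\sqrt{1-\theta}\,x)+\tfrac{l(l-1)}4\log(1-\theta)\ge\min H-\tfrac{ml}4 .$$
It follows that $h(L_0)\ge\min H-ml\log L_0-\frac34ml$, and so
$$h(L_0)-h(e^2L_0)\ge\tfrac54ml.$$

Since $\frac54/(e^2-1)>\frac16$, there is an $L$ at which all minimizers have $e_1\cdot c>m/(6L_0)$. Each minimizer is a blockade. By compactness, the same inequality holds on $\{H_W<h(L)+\eta\}$ for small $\eta$. This set is open and invariant, so it gives an attack of rate $0$. ∎

**Proof of Lemma 4.** We use the notation $G_\mu$ and $\mathcal I(\mu)$ of Appendix B. From $\|x\|^2=l(l-1)/2-x\cdot Z$ we get $\|x\|=O(l)$. The $\mu_l$ thus have bounded second moments and are tight.

Let $\mu$ be the limit of a subsequence. Truncating the kernel shows that $\mathcal I(\mu)\le\liminf Q_L/l<\infty$ along this subsequence. In particular, $\mu$ has no atoms.

For a smooth compactly supported vector field $\xi$,
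$$\tfrac12\iint_{y\ne z}(\xi(y)-\xi(z))\cdot K(y-z)\,d\mu_l\,d\mu_l-\int\xi(y)\cdot y\,d\mu_l=l^{-3/2}\sum_i\xi(x_i/\sqrt l)\cdot Z_i\to0 .$$
The first integrand is bounded and is continuous off the diagonal, so we may pass to the limit. This gives $G_\mu(y)=y$ for $\mu$-almost every $y$. Lemma 7 yields $\mu=\mu_*$, and $\mathcal I(\mu_*)=3$.

For the last claim, lower semicontinuity gives
$$\liminf\frac{Q_L-Q_L(\gamma\sqrt l)}l\ge\iint_{|y-z|>\gamma}|y-z|^{-2}\,d\mu_*\,d\mu_*.$$
The right side tends to $3$ as $\gamma\to0$. ∎

**Proof of Lemma 5.** We have $\|Z\|^2=o(ml)$ and $Q_L/l\to3$, so all of Lemma 4 applies.

Let $K_\gamma$ be $K$ multiplied by a Lipschitz cutoff with values in $[0,1]$, equal to $0$ on $|z|\le\gamma/2$ and to $1$ on $|z|\ge\gamma$. Its translates are uniformly bounded and uniformly Lipschitz. By weak convergence and (10),
$$\sup_z\Big|\int K_\gamma(z-y)\,d\mu_l(y)-G_{\mu_*}(z)\Big|\le3\gamma+o(1).\tag{8}$$
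This remains true after deleting any $o(l)$ atoms of $\mu_l$. Recall from Appendix B that $\max|G_{\mu_*}|=\kappa$.

*The edge of the flock.* Fix $a'\in(a,\kappa)$, and call a robot *outer* if $|x_i|>a'\sqrt l$. There are $o(l)$ outer robots. By (8), the total field of the other robots has norm at most $(\kappa+o(1))\sqrt l$, uniformly on $|z|\ge\kappa\sqrt l$.

So for each $\eta>0$ and all large $l$, Lemma 2 applies to the outer robots, with $b=(\kappa+\eta)\sqrt l$, $\beta_i=|Z_i|$ and any $u$. Uniformly in $u$ and $j$, we obtain
$$\text{the $j$th largest }u\cdot x_i\ \text{ is at most }\ (\kappa+o(1))\sqrt l+2\|Z\|/\sqrt j.\tag{9}$$
Since $\|Z\|/\sqrt m=o(\sqrt l)$, the mean of $G_i=x_i+Z_i$ over any set of at least $m$ robots has norm at most $(\kappa+o(1))\sqrt l$.

*The upper bound.* By (3), it suffices to prove $\limsup|\phi(w)|/\sqrt l\le\kappa$ for any choice of one $w\in W$ in each term of the sequence. Pass to a subsequence along which $r/\sqrt l\to\rho\in[0,\infty]$.

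If $\rho=0$, apply (5) with $\gamma\sqrt l$ in place of $\gamma$. It gives
$$|\phi(w)|/\sqrt l\le\kappa+40\sqrt{Q_L(2\gamma\sqrt l)/l}+o(1).$$
If $\rho>0$, take $\gamma<\rho$. Use (4) for the robots within $\gamma\sqrt l$ of $w$, and use (8) with $S_0$ deleted. This gives
$$|\phi(w)|/\sqrt l\le\kappa+3\gamma+8\gamma/\rho^2+o(1).$$
In both cases, letting $\gamma\to0$ proves the bound.

*Parking.* Take $\gamma<s_*-\kappa$. By (9) with $u=-e_1$, only $O(\|Z\|^2/l)=o(m)$ robots lie within $\gamma\sqrt l$ of the parking point. By Cauchy–Schwarz they contribute at most $m\sqrt{Q_M}=o(m\sqrt l)$ to $\Phi$. Apply (8) to the remaining robots and let $\gamma\to0$. We get
$$\Phi/(m\sqrt l)\to-G_{\mu_*}(-s_*e_1)=\kappa e_1.\qquad∎$$

**Proof of Theorem 2.** Take any sequence of $B$-regular trajectories with $m,B=o(l)$. We first show that $\langle Y\rangle\to0$.

Fix $\eta>0$. By Lemma 4 there is $\theta>0$ such that, for all large $l$, the inequality $\|Z\|^2\le\theta l^2$ implies $Q_L/l\ge3-\eta$. Thus every configuration satisfies
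$$(3-Q_L/l)_+\le\eta+3\|Z\|^2/(\theta l^2).$$
By (2), $\langle\|Z\|^2\rangle\le m(3l+B)=o(l^2)$. Hence
$$\Big\langle\frac{Q_M}l+\Big|\frac{Q_L}l-3\Big|\Big\rangle=\Big\langle\frac Ql-3+2\Big(3-\frac{Q_L}l\Big)_+\Big\rangle\le\frac Bl+2\eta+o(1).$$
Also $\langle\|Z\|^2\rangle/(ml)\le\langle Q_M\rangle/l$. As $\eta$ was arbitrary, $\langle Y\rangle\to0$.

By (6), every pair $(x,W)$ with $m\le l$ satisfies $|\Phi|^2/(m^2l)\le C(1+Y)$. By Lemma 5, this ratio is at most $\kappa^2+\eta$ once $m/l$ and $Y$ are below some $\theta'=\theta'(\eta)>0$. For large $l$ we therefore have, at all times,
$$|\Phi|^2/(m^2l)\le\kappa^2+\eta+C(1+1/\theta')\,Y .$$
Averaging and using (2) with $v=0$ proves both upper bounds.

For the parked schedule, the same argument with the second part of Lemma 5 gives $\langle|\Phi/(m\sqrt l)-\kappa e_1|^2\rangle\to0$. By (2),
$$\langle|c-\kappa me_1/\sqrt l|^2\rangle=o(m^2/l)$$
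on every $0$-regular trajectory. Solutions exist for all time because $H_W$ decreases. By Lemma 1, the estimate therefore covers almost every initial configuration. It also covers every minimizer of $H_W$. ∎

**Proof of Theorem 3.** The upper bounds are in Theorem 1. In the coordinates $X=x/\sqrt m$, each robot and each adversary repels with weight $1/m$.

*Blockades.* Park all adversaries at $X=-\gamma e_1$, with $\gamma>0$. Up to an additive constant,
$$\frac{H_W}m=\sum_if(X_i)-\frac1m\sum_{i<j}\log|X_i-X_j|,\qquad f(X)=\tfrac12|X|^2-\log|X+\gamma e_1|.$$
The function $f$ grows quadratically and has the unique minimizer $\frac12(\sqrt{\gamma^2+4}-\gamma)e_1$.

Bound the energy below using $-\log|X_i-X_j|\ge-|X_i|-|X_j|$. Bound its minimum above using $l$ fixed distinct points near the minimizer of $f$. These bounds show that, at a global minimum, all $X_i$ tend to the minimizer of $f$ as $m\to\infty$. Letting $\gamma\to0$ gives the second limit.

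*Moving attacks.* We may assume $m$ is even, since one adversary can stay silent. Fix $1<A<3+B/l$. Choose large $t_1,t_2$, independent of $m$, with
$$\lambda^3e^{(A-1)t_2-(A+1)t_1}=1,$$
and put $P=t_1+t_2$. Run Algorithm 1 from the box $\mathcal D$ in which every coordinate of every $X_i-q_i$ has absolute value less than $\varepsilon^{15}$. Implied constants below may depend on $l,A,t_1,t_2$, but not on $m$.

Suppose that the robots are within $O(\varepsilon^{12})$ of $p$ and are $\Omega(\varepsilon^{12})$ apart. Their mutual repulsion is then $O(\varepsilon^{16})$. Taylor expansion and Gronwall's inequality show that each move acts as follows, with error $O(\varepsilon^{16})$.

- Hold$(t)$ multiplies each $X_i-p$ by $D(t)=\operatorname{diag}(e^{-(A+1)t},e^{(A-1)t},e^{(A-1)t})$. Indeed, $p$ is a rest point for a single robot, and by (7) the derivative there is $-I+A(I-2e_1e_1^\top)$.
- The field of a pinch at $q+y$ is $\rho^{-2}(I-2vv^\top)y+O(|y|^2/\rho^3)$. So the pinch multiplies $y$ by its matrix, with error $O(|y|^2/\rho+\rho^2)$. Hence Twist$(p,\varepsilon^8)$ multiplies every $X_i-p$ by $\lambda\Pi$.
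- If $X_i-q_i=O(\varepsilon^{15})$, then Twist$(q_i,\varepsilon^{14})$ multiplies $X_i-q_i$ by $\lambda\Pi$. The other robots stay fixed up to the stated error, since they move at speed $O(\varepsilon^{-12})$ for time $O(\varepsilon^{28})$.
- If also $\zeta=O(1)$, then Nudge$(i,\zeta)$ adds $\varepsilon^{15}\zeta$ to $X_i$. The other robots again stay fixed up to the stated error.

A cycle has a bounded number of moves, and all the matrices and their inverses are bounded throughout each move. So for large $m$, the supposed bounds on distances persist through the cycle.

The holds and the twists about $p$ in one pass of Step 1 multiply $X_i-p$ by
$$\Gamma=\lambda^3\Pi^{-1}D(t_2)\Pi D(t_1).$$
This matrix is diagonal and fixes $e_1$, so these moves also multiply $X_i-q_i$ by $\Gamma$. The whole of Step 1 therefore multiplies $X_i-q_i$, with error $O(\varepsilon^{16})$, by
$$(\lambda\Pi\Gamma)^3=\Lambda I,\qquad\Lambda=\lambda^3\det\Gamma=\lambda^{12}e^{(A-3)P}.$$

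If $A<3$, choose $P$ so large that $\Lambda<1/2$. For large $m$, a cycle maps $\mathcal D$ into itself. The schedule is fixed, so the rate is $0$.

If $A\ge3$, Step 2 leaves every coordinate of $X_i-q_i$ at most $(\frac12+O(\varepsilon))\varepsilon^{15}$ in absolute value. Again the cycle maps $\mathcal D$ into itself. Each cycle lasts at least $3P$ and has at most $(2\Lambda+4)^{3l}$ possible values of $(\zeta_i)_i$. The rate is thus at most $l\log(2\Lambda+4)/P$. This tends to $l(A-3)<B$ as $P\to\infty$, so it is at most $B$ for large $P$.

In both cases $|c|^2=(A-o(1))m$ at all times. Letting $A\uparrow3+B/l$ finishes the proof. ∎

**Proof of Theorem 4.** Identify the plane with $\mathbb C$, so that $K(z)=1/\bar z$. Fix a weight $\sigma\in\{1,1/(2l)\}$, and let $q_j=(R+3,jL)$ with $L$ large.

Given $f_j$ with $|f_j-q_j|\le1$, place two repelling sites of weight $\sigma$ at
$$q_j-(1\pm\mathrm i)\,\sigma K(f_j).$$
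They lie within distance $1$ of $q_j$, and their combined field at $q_j$ is $f_j$. Its derivative there vanishes, because $(1+\mathrm i)^{-2}+(1-\mathrm i)^{-2}=0$.

With the robots at $q_1,\dots,q_l$, the other robots and sites exert a force $b_j(f)=O(l/L)$ at $q_j$, which is continuous in $f$. For large $L$, Brouwer's theorem gives a solution of $f_j=q_j-b_j(f)$ for all $j$. Then $(q_j)_j$ is a rest point, and its Jacobian is $-I+O(l/L^2)$. For $\sigma=1$ this is the required blockade.

For $\sigma=1/(2l)$, the flow keeps a small closed ball around the rest point invariant, and at time $1$ maps it into its interior. Let one adversary visit the $2l$ sites in turn, for equal times, with period $1/n$. Its time-averaged field is the field of the weighted sites. By Gronwall's inequality, its flow converges to the averaged flow as $n\to\infty$, uniformly on the ball and for $t\in[0,1]$. For large $n$ it thus maps the ball into itself at time $1$, and keeps each robot within distance $1$ of $q_j$ in between. ∎

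**Proof of Lemma 6.** Suppose we wish to move robot $i$ by a vector $v$, along a segment that avoids the other robots. Let one adversary report $x_i-K(v/\tau-Z_i)$ for a short time $\tau$. Then $\dot x_i=v/\tau$, the adversary stays within $O(\tau)$ of robot $i$, and the other robots move by $O(\tau)$.

In dimension at least two, finitely many such moves take any configuration into the interior of $\mathcal D$. Record the reports as a fixed schedule. By continuous dependence, this schedule works for a neighborhood of that configuration. Finitely many such neighborhoods cover the compact set. Continuing with the given attack multiplies $N(T)$ by at most a constant. ∎

### B. Auxiliary Claims

For a probability measure $\mu$ on $\mathbb R^3$, put
$$G_\mu=K*\mu,\qquad U_\mu=|\cdot|^{-2}*\mu,\qquad\mathcal I(\mu)=\int U_\mu\,d\mu.$$
We use three classical facts about probability measures with $\mathcal I<\infty$. The last two apply because $|z|^{-2}$ is the Newtonian kernel of $\mathbb R^4\supset\mathbb R^3$.

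- **(P1)** Such a measure gives no mass to a Borel set of finite two-dimensional Hausdorff measure [19, Thm. 8.7].
- **(P2)** If $U_\mu\le M$ holds $\mu$-almost everywhere, then it holds everywhere [20, Ch. I].
- **(P3)** If $\mathcal I(\mu)+\mathcal I(\mu')=2\int U_{\mu'}\,d\mu$, then $\mu=\mu'$ [20, Ch. I].

**The field of $\mu_*$** (cf. [16]). Let $s=|y|$. Averaging over spheres and integrating by parts reduces $U_{\mu_*}$ to the Hilbert transform of a semicircle:
$$sU_{\mu_*}(y)=\frac3\pi\int_0^a\frac{t}{\sqrt{a^2-t^2}}\log\Big|\frac{s+t}{s-t}\Big|\,dt=\frac3\pi\,\mathrm{p.v.}\!\int_{-a}^a\frac{\sqrt{a^2-t^2}}{s-t}\,dt .$$
Since $\operatorname{div}G_{\mu_*}=U_{\mu_*}$, we obtain
$$U_{\mu_*}(y)=3-3\sqrt{(1-a^2/s^2)_+},\qquad G_{\mu_*}(y)=g(s)\frac ys,\qquad g(s)=s-\frac{(s^2-a^2)_+^{3/2}}{s^2}.\tag{10}$$
For $s\ge a$, put $z=\sqrt{1-a^2/s^2}$. Then $g=a(1-z^3)/\sqrt{1-z^2}$, which is largest when $2z^2+2z=1$. Thus $\max g=g(s_*)=\kappa$.

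**Lemma 7.** Let $\mu$ be a probability measure with finite second moment and $\mathcal I(\mu)<\infty$. If $G_\mu(y)=y$ for $\mu$-almost every $y$, then $\mu=\mu_*$.

*Proof.* Let $J(y)=\int DK(y-z)\,d\mu(z)$. It is defined wherever $U_\mu(y)<\infty$, and its trace is $U_\mu(y)$. We first show that $J=I$ almost everywhere with respect to $\mu$.

By Egorov's theorem, $\mu$ is carried by countably many compact sets $E$ on which $G_\mu(y)=y$, $U_\mu(y)<\infty$, and
$$\omega(\gamma):=\sup_{y\in E}\int_{|y-z|<\gamma}|y-z|^{-2}\,d\mu(z)\to0\quad\text{as }\gamma\to0 .$$
Let $y,y'\in E$ with $|y-y'|\le\gamma/2$. Split the integrals at $|y-z|=\gamma$. Use (7) and Cauchy–Schwarz on the near part, and Taylor's formula on the far part. This gives
$$|G_\mu(y')-G_\mu(y)-J(y)(y'-y)|\le2\omega(2\gamma)|y'-y|+C\gamma^{-3}|y'-y|^2 .$$
Hence $(I-J(y))(y'-y)=o(|y'-y|)$ as $y'\to y$ in $E$.

Suppose $J(y)\ne I$. Then there are a unit vector $v$, from a fixed countable dense set, and an integer $n$ such that
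$$|v\cdot(y'-y)|\le\tfrac12|y'-y|\quad\text{for all $y'\in E$ with }|y'-y|<1/n.$$
For fixed $(v,n)$, the points $y\in E$ with this property lie locally on a Lipschitz graph over $v^\perp$. By (P1) they have no mass. So $U_\mu=3$ almost everywhere with respect to $\mu$. Therefore $\mathcal I(\mu)=3$, and (P2) gives $U_\mu\le3$ everywhere.

Symmetrization gives $\int|y|^2d\mu=\int y\cdot G_\mu\,d\mu=\frac12$, and the same holds for $\mu_*$. By the divergence theorem and $U_\mu\le3$, the mean of $y\cdot G_\mu(y)$ over the sphere $|y|=s$ is at most $s^2$. Since $\mu_*$ is radial, $\int y\cdot G_\mu\,d\mu_*\le\frac12$.

On the other hand, $(y-z)\cdot K(y-z)=1$ implies
$$\int y\cdot G_{\mu_*}\,d\mu+\int y\cdot G_\mu\,d\mu_*=1 .$$
It follows that $\int|y|g(|y|)\,d\mu\ge\int|y|^2d\mu$. As $g(s)\le s$, with strict inequality for $s>a$, the measure $\mu$ is carried by $|y|\le a$. There $U_{\mu_*}=3$, so (P3) gives $\mu=\mu_*$. ∎

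**Lemma 8.** For some $\lambda>0$, the matrix $\lambda\Pi$ is a finite product of matrices $\exp(\tau(I-2vv^\top))$ with $\tau\ge0$ and $|v|=1$.

*Proof.* Three such factors with orthogonal directions give any symmetric positive definite matrix, up to a positive scalar. Finite products of positive definite matrices form a group that is invariant under conjugation by rotations. This group contains a nontrivial rotation, namely the orthogonal polar factor of a product of two noncommuting positive definite matrices. Since $SO(3)$ is simple, the group contains $\Pi$. ∎
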